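# Switching signals that identify all pairwise strongly minimal square SARX systems

Claude

*Autonomous unpublished manuscript*

**Summary.** Identifiability of a switched ARX (SARX) system is usually defined by testing all switching signals. We ask which single signals suffice. We consider noise-free systems started at rest, with known switching and as many inputs as outputs, in which every pair of modes is strongly minimal. For two modes this is ordinary strong minimality. A signal identifies all such systems, of all orders, if and only if no periodic set lies, up to finitely many times, between the occurrences of one mode and a translate of the occurrences of some mode. In particular, Sturmian signals suffice, as do almost all paths of irreducible aperiodic Markov chains. With three modes, strong minimality of the whole system is not enough. For a given strongly minimal two-mode SISO system, we determine exactly when all signals that are not eventually periodic identify it.

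**Keywords:** switched ARX systems, strong minimality, identifiability, switching signals, arithmetic progressions

## 1 Introduction

A model is identifiable if its parameters can be recovered from its input-output behaviour. For a switched system, that behaviour comprises the responses to all inputs and all switching signals. Petreczky, Bako, Lecoeuche and Motchon [1] studied this notion for SARX systems. They call a SARX system *strongly minimal* if the state-space model whose state is the regressor is minimal, and they prove that injective, strongly minimal SISO parametrizations are identifiable. This can happen even when no ARX subsystem is identifiable by itself. Part of the information is then carried by the switching, which raises a question: **along which fixed switching signals does strong minimality still imply identifiability?**

**Contribution of the paper.** We answer the question for square systems with two modes. For more modes, we answer it for square systems in which each pair of modes is strongly minimal. The data are noise-free, the initial state is zero, and the switching is known.

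The only obstruction is arithmetic. Call a signal *locked* if, from some time on, a mode occurs only within a periodic set of times, and the signal is constant on a translate of that set. Theorem 2 shows that a signal identifies the whole class, at all orders, exactly when it is not locked. Almost every input then works for all these systems at once, with a finite horizon for each order. Every mode must recur, but no prescribed transition, dwell time or frequency is required.

There are three complementary results.

- Strong minimality of a pair of square modes amounts to one nonzero determinant (Theorem 1).
- A strongly minimal two-mode SISO system is identified by every signal that is not eventually periodic, unless one mode has two distinct cancelled poles whose ratio is a root of unity. This exception is exact (Theorem 3).
- In the pairwise class, with $D$ modes and dimension $n$, either all mode sequences of length $D^n$ make the regressor reachable, or some periodic signal never does. The length can be reduced to $n(n+1)/2$ for two modes, but must be exponential for four or more (Theorem 4).

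**Motivation.** Switching is often imposed by a scheduler, a modulator or the environment. The experimenter then chooses only the continuous input, and many mode sequences never occur. It is useful to know when a structural test of identifiability remains valid in this situation.

**Related work.** The closest result is [1, Theorem 2], which builds on [2, 3] and uses all switching signals. Petreczky and Bako [4] treat single experiments for general linear switched systems. Their main universal condition, for stable systems, is sufficient and asks that every finite mode sequence occur with positive frequency; they also discuss relaxations. Vidal [5] and Mu et al. [6] treat unknown switching and place conditions on the resulting regressors. Our condition concerns the signal alone, and it is necessary and sufficient for the class considered. We know of no earlier such characterization.

Mason and Girard [7] bound the shortest controllable mode sequence of a given system. Theorem 4 instead concerns all sufficiently long sequences, the pathwise notion of Babaali and Egerstedt [8]. The root-of-unity condition in Theorem 3 is related to pathological sampling [9]. Zeros of linear recurrences were used for systems with data losses by Jungers, Kundu and Heemels [10].

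Our proofs use components of finite unions of subspaces, as in Bell and Smertnig [11]. Bounding a descending chain by counting components appears in Novikov and Yakovenko [12]. Reduction of a recurrence to a finite field is classical [13].

**Outline.** Section 2 formulates the problem, Section 3 presents the results, and Section 4 concludes. The longer proofs are in the appendices.

**Notations.** The set $Q$ of modes has $D\ge2$ elements. Words are finite sequences over $Q$, the empty word is $\epsilon$, and $|w|$ is the length of $w$. A *signal* is a sequence $\sigma=(q_t)_{t\ge0}$ in $Q$. We write $\sigma_t=q_0\cdots q_{t-1}$ and $T_q=\{t:q_t=q\}$. A set $E\subseteq\mathbb Z$, possibly empty, is *periodic* if $E+M=E$ for some $M\ge1$.

## 2 Definitions and problem formulation

We use the framework of [1], with $p$ inputs and $p$ outputs throughout.

**Definition 1 (SARX systems).** Let $0<n_u\le n_y$ and $n=p(n_y+n_u)$. A SARX system of type $(n_y,n_u)$ and dimension $n$ is a family $\mathbf S=\{h_q\}_{q\in Q}$ of real matrices $h_q=[h_q^1\ \cdots\ h_q^{n_y+n_u}]$ with $p\times p$ blocks. Its response to a signal $\sigma$ and an input $u$ is
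$$
y_t=h_{q_t}\phi_t,\qquad 
\phi_t=[y_{t-1}^T\ \cdots\ y_{t-n_y}^T\ \ u_{t-1}^T\ \cdots\ u_{t-n_u}^T]^T,
$$
where inputs and outputs vanish at negative times. The system is SISO if $p=1$.

**Notation 1.** Write a row vector $\delta\in\mathbb R^{1\times n}$ in blocks of length $p$ as $(\alpha_1,\dots,\alpha_{n_y}\mid\beta_1,\dots,\beta_{n_u})$. Define matrices $G,B,J,N$ by
$$
\delta G=\alpha_1,\qquad \delta B=\beta_1,\qquad \delta J=(\alpha_{n_y},\beta_{n_u}),
$$
$$
\delta N=(\alpha_2,\dots,\alpha_{n_y},0\mid\beta_2,\dots,\beta_{n_u},0).
$$
Then $N^{n_y}=0$ and $\ker N=\operatorname{im}J$. The regressor obeys
$$
\phi_{t+1}=A_{q_t}\phi_t+Bu_t,\qquad y_t=h_{q_t}\phi_t,\qquad \phi_0=0,\qquad A_q=N+Gh_q. \tag{1}
$$

**Definition 2 (Strong minimality).** The system $\mathbf S$ is *strongly minimal* if (1) has the least dimension among linear switched systems with the same input-output map [1]. We call $\mathbf S$ *pairwise strongly minimal* (PSM) if $\{h_q,h_r\}$ is strongly minimal for all $q\ne r$.

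By [2], (1) is minimal if and only if it is span-reachable and observable. Span-reachability means that the regressors generated by all signals and inputs span $\mathbb R^n$. Observability means that no nonzero subspace is invariant under every $A_q$ and contained in every $\ker h_q$.

**Definition 3 (Identifiability along a signal).** The system $\mathbf S$ is *identifiable along* $\sigma$ if no other SARX system of its type has the same response to $\sigma$ for every input. A parametrization, that is, a map from a parameter set to systems of one type, is identifiable along $\sigma$ if any two distinct parameters give different responses to $\sigma$ for some input.

For a word $w$, let $L(w)$ be the space of row vectors $\delta$ such that $\delta\phi_{|w|}=0$ for every input, when the modes follow $w$. We call its elements *relations*. Then $L(\epsilon)=\mathbb R^{1\times n}$ and
$$
L(wq)=\{\delta:\delta B=0,\ \delta A_q\in L(w)\},\qquad L(vw)\subseteq L(w). \tag{2}
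$$
The equality follows from (1). For the inclusion, apply zero input during $v$.

**Lemma 1.** *The system $\mathbf S$ fails to be identifiable along $\sigma$ if and only if there are a mode $q$ and a vector $\delta\ne0$ with $\delta\in L(\sigma_t)$ for all $t\in T_q$.*

*Proof.* Fix an input. By induction on time, a system $\{g_q\}$ has the same outputs as $\mathbf S$ up to time $t_*$ exactly when
$$
(g_{q_t}-h_{q_t})\phi_t=0\qquad(0\le t\le t_*), \tag{3}
$$
where $\phi_t$ is the regressor of $\mathbf S$. Apply this to the rows of $g_q-h_q$, for all inputs and all $t_*$. ∎

**Definition 4 (Locked signals).** A signal is *locked* if there are modes $q,r$, not necessarily distinct, a periodic set $E$ and an integer $j$ such that, for all sufficiently large $t$,
$$
q_t=q\ \Longrightarrow\ t\in E,\qquad\text{and}\qquad t\in E\ \Longrightarrow\ q_{t-j}=r. \tag{4}
$$

Thus $T_q\subseteq E\subseteq T_r+j$ up to finite sets. Deleting a prefix does not affect whether a signal is locked.

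**Example 1.** A signal is locked if some mode occurs only finitely often: take $E=\emptyset$. An eventually periodic signal is locked, with $q=r$ and $j=0$. A signal equal to $2$ at all odd times is also locked, however irregular it is at even times: take $q=1$, $r=2$, $E=2\mathbb Z$ and $j=1$.

## 3 Main results

We first make strong minimality explicit. We then characterize the identifying signals, and finally study how long a relation can persist.

### 3.1 Minimality conditions for square SARX systems

Only the coefficients of the oldest output and the oldest input will matter. Put
$$
\tau_q=h_qJ=[h_q^{n_y}\ \ h_q^{n_y+n_u}],\qquad 
\Delta_{qr}=\det\begin{bmatrix}\tau_q\\ \tau_r\end{bmatrix}.
$$

**Lemma 2.** *Assume $\Delta_{qr}\ne0$ for all $q\ne r$. If $\delta B=\delta'B=0$ and $\delta A_q=\delta'A_r$, then $\delta=\delta'$. If moreover $q\ne r$, then $\delta G=0$.*

*Proof.* Multiplication by $J$ gives $\delta G\tau_q=\delta'G\tau_r$. If $q\ne r$, this forces $\delta G=\delta'G=0$. If $q=r$, it forces $\delta G=\delta'G$, because $\tau_q$ has full row rank. In both cases $\delta Gh_q=\delta'Gh_r$, so $\delta N=\delta'N$. A row vector is determined by its products with $G$, $B$ and $N$. ∎

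**Theorem 1 (Determinant test).** *A square SARX system is PSM if and only if $\Delta_{qr}\ne0$ for all $q\ne r$. A SISO system is strongly minimal if and only if $\Delta_{qr}\ne0$ for some $q\ne r$.*

*Proof.* Suppose a nonzero subspace is invariant under all $A_q$ and annihilated by all $h_q$. On it $A_q=N$, so by nilpotency it contains a nonzero vector $Jv$ of $\ker N$. Then $\tau_qv=0$ for all $q$. Conversely, for any such $v$, the vector $Jv$ is annihilated by all $h_q$ and all $A_q$. Thus observability is equivalent to the stacked matrices $\tau_q$ having rank $2p$.

It remains to show that two modes $1,2$ with $\Delta_{12}\ne0$ give span-reachability. Let $W$ be the intersection of $L(w)$ over all words in these modes. By (2), $WB=0$ and $WA_q\subseteq W$ for $q=1,2$. By Lemma 2, both matrices act injectively, hence bijectively, on $W$. Every $\delta\in W$ therefore satisfies $\delta A_1=\delta'A_2$ for some $\delta'\in W$, and Lemma 2 gives $\delta G=0$. So $A_1$ acts on $W$ as the nilpotent matrix $N$. Since this action is bijective, $W=0$. ∎

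**Remark 1.** Condition (B) of [1, Theorem 1] includes the nonvanishing of one $\Delta_{qr}$. Theorem 1 shows that the coprimeness hypotheses of that result can all be dropped. It also shows that PSM systems are the complement of an algebraic hypersurface among systems of a given type.

### 3.2 Identifiability conditions along a switching signal

Call an input *generic* if its scalar entries, over all times, are algebraically independent over $\mathbb Q$. Independent entries with probability densities give a generic input almost surely.

**Theorem 2 (Signals that identify all PSM systems).** *Fix $p\ge1$ and $D\ge2$. For a signal $\sigma$, the following are equivalent.*

1. *The signal $\sigma$ is not locked.*
2. *Every PSM system, of every type, is identifiable along $\sigma$.*
3. *Every injective parametrization with PSM values, of every type, is identifiable along $\sigma$.*
4. *For every generic input and every type, there is a time $t_*$ such that each PSM system of that type is determined, among all SARX systems of that type, by its outputs $y_0,\dots,y_{t_*}$ under $\sigma$ and this input.*

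*Proof.* See Appendix B. ∎

The idea is that a relation which has survived for long enough has a unique history. That history prescribes the mode along an arithmetic progression of past times. If the same relation holds at every occurrence of a mode, the signal must be locked.

**Corollary 1.** *Statements 2–4 hold if every mode occurs infinitely often and $\sigma$ is not constant on any infinite arithmetic progression. In particular, they hold for:*

- *every coding of an irrational circle rotation by a partition into $D$ intervals of positive length, including every Sturmian signal;*
- *almost every path of an irreducible aperiodic Markov chain on $Q$.*

*Proof.* If $T_q$ is infinite, the set $E$ in (4) is nonempty, and (4) gives a constant infinite progression. In the two listed cases, every infinite progression meets every mode. For rotations, this holds because every positive power of an irrational rotation has dense orbits. For Markov chains, every positive power of the transition matrix is irreducible, and there are only countably many progressions. ∎

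The word "pairwise" cannot be omitted.

**Example 2.** Take the three modes $(a,b)\in\{(0,0),(0,1),(1,0)\}$, with equations
$$
y_t=(1-b)y_{t-1}+ay_{t-2}+u_{t-1}-u_{t-2}.
$$
Here $\tau_{(a,b)}=[a\ \ {-1}]$, so the system is strongly minimal but not PSM. Let $q_t=(x_t,x_{t+1})$, where $x$ is a binary sequence without consecutive ones. The quantity $e_t=y_{t-1}+x_ty_{t-2}-u_{t-2}$ satisfies $e_{t+1}=e_t$ and $e_0=0$. Hence $(1,a\mid0,-1)$ is a relation at every occurrence of $(a,b)$. By Lemma 1, the system is not identifiable along any such signal. Yet these signals are the paths of an irreducible aperiodic Markov chain.

Theorem 2 concerns all orders at once. For two SISO modes there is also a sharp statement about each individual system. A *cancelled pole* of mode $r$ is a common complex root of
$$
\chi_r(z)=z^{n_y}-\sum_{i=1}^{n_y}h_r^iz^{n_y-i}
\qquad\text{and}\qquad
\nu_r(z)=\sum_{i=1}^{n_u}h_r^{n_y+i}z^{n_u-i}.
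$$
In a PSM system cancelled poles are nonzero, since $\tau_r\ne0$.

**Theorem 3 (A given two-mode system).** *Let $\mathbf S$ be a strongly minimal SISO system with two modes and dimension $n$.*

1. *Suppose neither mode has two distinct cancelled poles whose ratio is a root of unity. Then every signal along which $\mathbf S$ is not identifiable is eventually periodic, with period at most $n$.*
2. *Otherwise, $\mathbf S$ fails to be identifiable along some signal that is not eventually periodic.*

*Proof.* See Appendix C. ∎

**Example 3.** The system of [1, Remark 3] has $h_1=[8\ \ {-15}\ \ 1\ \ {-3}]$ and $h_2=[1\ \ 2\ \ 1\ \ 1]$. Here $\Delta_{12}=-9$, and each mode has exactly one cancelled pole. Although neither subsystem is minimal, a signal can fail to identify this system only if it is eventually periodic with period at most $4$.

Periodic exceptions do occur in general. The modes $(0,1)$ and $(1,0)$ of Example 2 form a strongly minimal system without cancelled poles, which is not identifiable when they alternate.

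### 3.3 On the time needed for excitation

Call a word $w$ *exciting* for $\mathbf S$ if $L(w)=0$, that is, if every value of the regressor can be reached along $w$.

**Theorem 4 (Excitation time).** *Let $\mathbf S$ be PSM of dimension $n$. Put $\kappa=n(n+1)/2$ if $D=2$, and $\kappa=D^n$ otherwise. Exactly one of the following holds.*

1. *Every word of length $\kappa$ is exciting. In this case $\mathbf S$ is identifiable along every signal in which each mode occurs at some time $t\ge\kappa$.*
2. *Some periodic signal, of period less than $D^n$, has no exciting prefix.*

*For all $D\ge4$ and $n\ge5$, some SISO PSM system of dimension $n$ satisfies the first alternative and has a non-exciting word of length $(n-3)(D-2)^{n-4}$.*

*Proof.* See Appendix D. ∎

## 4 Concluding remarks

For square SARX systems whose pairs of modes are strongly minimal, a fixed signal preserves identifiability at all orders exactly when it is not locked. For two modes, this describes completely the signals along which the identifiability theorem of [1] remains true. Example 2 shows that the larger strongly minimal class needs a different criterion when there are three modes. We leave that criterion open, as well as the growth of the excitation time for three modes. The results concern exact identifiability and give no bound on sensitivity to noise.

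## Appendix A. On relations that hold after long words

Throughout this appendix $\mathbf S$ is PSM. Put
$$
H_q=\{\delta A_q:\delta B=0\},\qquad H=\bigcup_{q\in Q}H_q.
$$
By Theorem 1 and Lemma 2, the rule
$$
F(\delta A_q)=\delta\qquad(\delta B=0)
$$
defines a single map $F:H\to\mathbb R^{1\times n}$. It is linear and injective on each $H_q$. With $Z_k=\bigcup_{|w|=k}L(w)$, equation (2) gives
$$
L(wq)=F(L(w)\cap H_q),\qquad Z_{k+1}=F(Z_k\cap H)\subseteq Z_k. \tag{5}
$$

The *components* of a finite union of subspaces are the maximal nonzero subspaces contained in it. We use the fact that a real subspace contained in a finite union of subspaces is contained in one of them.

**Proposition 1.** *There is $K<D^n$ such that $Z_k=Z_K=:Z$ for all $k\ge K$. The set $Z$ has fewer than $D^n$ components, each contained in some $H_q$. The map $F$ is a bijection of $Z$ and permutes its components.*

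*Proof.* Put $\mu(d)=(D^d-1)/(D-1)$, so that $\mu(d)=D\mu(d-1)+1$. Let $\omega_k$ be the sum of the weights $\mu(\dim V)$ over the components $V$ of $Z_k$.

Consider the contribution of a component $V$ to $Z_{k+1}$ in (5). If $V\subseteq H$, then $V$ lies in some $H_q$ and contributes the single subspace $F(V)$, of the same dimension. Otherwise it contributes the $D$ subspaces $F(V\cap H_q)$. Each has smaller dimension, so their total weight is at most $\mu(\dim V)-1$.

Hence $\omega_{k+1}\le\omega_k$. If equality holds, then $Z_k\subseteq H$, and $V\mapsto F(V)$ is a dimension-preserving bijection from the components of $Z_k$ to those of $Z_{k+1}$. We claim that
$$
\omega_{k+1}=\omega_k\quad\Longrightarrow\quad Z_{k+1}=Z_k. \tag{6}
$$
Use downward induction on $d$, and suppose that the components of dimension greater than $d$ agree. A $d$-dimensional component $U$ of $Z_{k+1}$ lies in a component $V$ of $Z_k$. If $\dim V>d$, then $V\subseteq Z_{k+1}$, contrary to maximality of $U$. Thus $U=V$. The two sets have equally many components of dimension $d$, so these agree too. This proves (6).

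Since $\omega_0=\mu(n)<D^n$, equality occurs at some $K\le\mu(n)$. By (5), the sequence is constant from then on. There are at most $\mu(n)$ components, and $F$ permutes them. In particular, $F(Z)=Z$.

For injectivity we may assume $Z\ne\{0\}$. Choose $M\ge1$ such that $F^M$ maps each component to itself. It is then a linear automorphism of each component, and therefore of each intersection of two components. Suppose $F(\eta)=F(\eta')$, with $\eta,\eta'$ in components $V,V'$. Then $F^M(\eta)=F^M(\eta')$ lies in $V\cap V'$, so it equals $F^M(\eta'')$ for some $\eta''\in V\cap V'$. Injectivity on $V$ and on $V'$ gives $\eta=\eta''=\eta'$. ∎

For $0\ne\delta\in Z$ and $i\in\mathbb Z$, we may now put $\delta_i=(F|_Z)^{-i}(\delta)$. Each $\delta_i$ is nonzero and satisfies $\delta_iB=0$. Call a lag $i\ge1$ *active* if $\delta_{i-1}G\ne0$.

**Proposition 2.** *Let $0\ne\delta\in Z$.*

1. *If $\delta\in L(\sigma_t)$ and $1\le i\le t-K$, then $\delta_i\in H_{q_{t-i}}$.*
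2. *If $i$ is active, then $\delta_i$ belongs to exactly one $H_r$.*
3. *There are $j,M\ge1$ and a mode $r$ such that, for every $k\ge0$, the lag $j+kM$ is active and $\delta_{j+kM}\in H_r$.*

*Proof.* For part 1, put $\eta_0=\delta$ and $\eta_i=\eta_{i-1}A_{q_{t-i}}$. By (2), $\eta_{i-1}B=0$ and $\eta_i\in L(\sigma_{t-i})\subseteq Z$. Thus $\eta_i\in H_{q_{t-i}}$ and $F(\eta_i)=\eta_{i-1}$. Injectivity on $Z$ gives $\eta_i=\delta_i$.

Part 2 is the last assertion of Lemma 2.

For part 3, note that $\delta_i=\delta_{i-1}N$ whenever $i$ is inactive. Since $N^{n_y}=0$ and $\delta_{n_y}\ne0$, some lag $j$ is active. Choose a component $V$ containing $\delta_j$, a mode $r$ with $V\subseteq H_r$, and $M_0\ge1$ with $F^{M_0}(V)=V$. Then $\delta_{j+kM_0}\in V\subseteq H_r$ for all $k\ge0$.

Choose an entry of $\delta_{j-1+kM_0}G=F(\delta_{j+kM_0})G$ that is nonzero at $k=0$. In a basis of $V$ it has the form $\xi P^k\gamma$, with $P$ invertible and $\xi\gamma\ne0$. Let $R\subseteq\mathbb R$ be the ring generated by $1/(\xi\gamma)$ and the entries of $\xi,\gamma,P,P^{-1}$. A field that is finitely generated as a ring is finite [14, Chapter 7, Exercise 6]. Hence, modulo a maximal ideal of $R$, the matrix $P$ has some finite order $M_1$. Modulo that ideal,
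$$
\xi P^{kM_1}\gamma\equiv\xi\gamma\not\equiv0 .
$$
So $M=M_0M_1$ has the required property. ∎

## Appendix B. Proof of Theorem 2

The implications $4\Rightarrow2\Rightarrow3$ are immediate.

**Proof of $1\Rightarrow2$.** Suppose a PSM system is not identifiable along $\sigma$, and take $q,\delta$ from Lemma 1. If $T_q$ is finite, then $\sigma$ is locked. Otherwise $\delta\in Z$, and Proposition 2 gives $j,M,r$ such that
$$
q_{t-j-kM}=r\qquad\text{whenever } t\in T_q,\quad k\ge0,\quad t-j-kM\ge K. \tag{7}
$$
Let $E$ be the union of the residue classes modulo $M$ that contain infinitely many elements of $T_q$. All large elements of $T_q$ lie in $E$. If $t\in E$ and $t\ge K+j$, then $t+kM\in T_q$ for some $k\ge0$, and (7) gives $q_{t-j}=r$. Thus $\sigma$ is locked.

**Proof of $3\Rightarrow1$.** Suppose (4) holds and $E+M=E$. Only the residue of $j$ modulo $M$ matters, so assume $1\le j\le M$. Choose $d\ge1$ such that
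$$
T_q\cap[d,\infty)\subseteq E,\qquad (E-j)\cap[d,\infty)\subseteq T_r.
$$
Label the modes $1,\dots,D$, put $\ell=M+d$, and define a system of type $(\ell,\ell)$ by
$$
\begin{aligned}
y_t&=\tfrac12y_{t-M}+u_{t-d}-\tfrac12u_{t-\ell}&&\text{in mode }r,\\
y_t&=\tfrac12y_{t-\ell}+s\,u_{t-\ell}&&\text{in mode }s\ne r.
\end{aligned}
$$
Here $\tau_r=[0\ \ {-\tfrac12}I_p]$ and $\tau_s=[\tfrac12I_p\ \ sI_p]$, so the system is PSM by Theorem 1.

For any input, put $e_t=y_t-u_{t-d}$. All input delays are at least $d$, so $e_t=0$ for $t<d$. For $t\in E-j$ with $t\ge d$, mode $r$ is active and $e_t=\frac12e_{t-M}$. By induction, $e$ vanishes on $E-j$. Consequently $e_{t-j}=0$ for every $t\in T_q$.

Since $j\ge1$ and $j+d\le\ell$, we have $e_{t-j}=\Gamma\phi_t$ for a fixed matrix $\Gamma\ne0$. By (3), replacing $h_q$ with $h_q+\theta\Gamma$ changes no response to $\sigma$. For small $|\theta|$ these systems remain PSM. They form an injective parametrization that is not identifiable along $\sigma$.

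**Proof of $1\Rightarrow4$.** Fix a generic input and a type. We first show that, for a PSM system driven by this input,
$$
\delta\phi_t=0\ \text{ for all }t\in T_q\quad\Longrightarrow\quad\delta=0. \tag{8}
$$
Suppose $\delta\ne0$ violates (8). The entries of $\delta$ and of the system generate a field $\mathbb K$ of finite transcendence degree $d$ over $\mathbb Q$. Each $\delta\phi_t$ is the value of a linear form $\lambda_t$ in the entries of $u_0,\dots,u_{t-1}$, with coefficients in $\mathbb K$.

For every $s$, the signal $q_sq_{s+1}\cdots$ is not locked. The implication $1\Rightarrow2$ and Lemma 1 give $t\in T_q$, $t\ge s$, with $\delta\notin L(q_s\cdots q_{t-1})$. The form $\lambda_t$ therefore involves an input at a time at least $s$. Hence the forms $\lambda_t$, $t\in T_q$, span an infinite-dimensional space.

Choose $d+1$ linearly independent ones, and let $m$ be the total number of scalar input entries they involve. The forms vanish at our input. These entries, together with $\mathbb K$, therefore generate a field of transcendence degree at most $d+(m-d-1)=m-1$ over $\mathbb Q$. This contradicts genericity and proves (8).

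With the signal and input fixed, each $\delta\phi_t$ is a real polynomial in the entries of $\delta$ and of the system. By Hilbert's basis theorem, there is $t_*$ such that, for each $q$, the polynomials with $t\in T_q$ and $t\le t_*$ generate the same ideal as all those with $t\in T_q$. Thus (8) holds with $t$ restricted to $t\le t_*$, for all PSM systems of the given type. Statement 4 follows from (3). ∎

## Appendix C. Proof of Theorem 3

We use the following form of the Skolem–Mahler–Lech theorem [13, Section 2.1]. Let $\lambda_1,\dots,\lambda_k$ be distinct nonzero complex numbers, no two of which have a root of unity as their ratio. If $P_1,\dots,P_k$ are polynomials, not all zero, then $\sum_lP_l(i)\lambda_l^i$ vanishes for only finitely many integers $i\ge0$.

**Lemma 3.** *Let $p=1$ and $\lambda\ne0$. There is a complex row vector $\xi\ne0$ with $\xi A_r=\lambda\xi$ and $\xi B=0$ if and only if $\lambda$ is a cancelled pole of mode $r$. Every such $\xi$ has $\xi G\ne0$.*

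*Proof.* If $\xi G=0$, then $\xi N=\lambda\xi$, which is impossible. Normalize $\xi$ so that $\alpha_1=1$. With $\beta_1=0$, the eigenvector equation becomes
$$
\alpha_{i+1}=\lambda\alpha_i-h_r^i,\qquad \beta_{i+1}=\lambda\beta_i-h_r^{n_y+i},
$$
subject to $\alpha_{n_y+1}=\beta_{n_u+1}=0$. These terminal conditions are $\chi_r(\lambda)=\nu_r(\lambda)=0$. ∎

**Proof of part 1.** Suppose $\mathbf S$ is not identifiable along $\sigma$. Take $q,\delta$ from Lemma 1, and let $r$ be the other mode. If $T_q$ is finite, then $\sigma$ is eventually constant. So assume $T_q$ is infinite, and hence $\delta\in Z$.

A map on a union of two subspaces that is linear on each extends to a linear map. Let $\Phi$ be such an extension of $F$ to $\mathbb R^{1\times n}$. The space $W=\operatorname{span}\{\delta_i:i\in\mathbb Z\}$ satisfies $\Phi(W)=W$, so $\Phi$ is invertible on $W$. By the Cayley–Hamilton theorem, $\delta_1,\dots,\delta_n$ span $W$.

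Suppose that $W\subseteq H_r$. Then $\delta_i=\delta A_r^i$ for $i\ge0$, the matrix $A_r$ acts invertibly on $W$, and $WB=0$. The sequence $s_i=\delta A_r^iG$ is not identically zero, because some lag is active.

Fix $t'\in T_q$ with $t'\ge K$. For each $t\in T_q$ with $t>t'$, Proposition 2(1) gives $\delta_{t-t'}\in H_q\cap H_r$. By Proposition 2(2), $s_{t-t'-1}=0$. The sequence thus has infinitely many zeros, so two distinct eigenvalues of $A_r$ on $W$ have a root of unity as their ratio. By Lemma 3 they are cancelled poles, contrary to the hypothesis.

Therefore $\delta_g\notin H_r$ for some $1\le g\le n$. Proposition 2(1) shows that $t-g\in T_q$ whenever $t\in T_q$ and $t\ge K+g$. Within each residue class modulo $g$, the set $T_q$ is thus finite or contains all times $t\ge K$. As there are only two modes, $\sigma$ is eventually periodic with period $g$.

**Proof of part 2.** Let $\lambda\ne\lambda'$ be cancelled poles of mode $r$ with $\lambda^M=(\lambda')^M$. Take eigenvectors $\xi,\xi'$ from Lemma 3 with $\xi G=\xi'G=1$. Put $\zeta=\xi-\xi'$ and $\delta=\zeta A_r$. Then $\delta G=\lambda-\lambda'\ne0$. Since $\zeta G=0$, we have $\zeta A_s=\delta$ for both modes $s$.

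Let the other mode $q$ occur exactly at the times $M2^k$, $k\ge0$. This signal is not eventually periodic. If $M$ divides $t$, then mode $r$ is active at $t+1,\dots,t+M-1$. Since $\zeta A_r^iB=0$ for all $i\ge0$, every input gives
$$
\delta\phi_{t+M}=\delta A_r^{M-1}\phi_{t+1}=\lambda^M\zeta\phi_{t+1}=\lambda^M\delta\phi_t.
$$
Starting from $\phi_0=0$, we obtain $\delta\phi_t=0$ for all $t\in T_q$. The real or imaginary part of $\delta$ is nonzero, and Lemma 1 applies. ∎

## Appendix D. Proof of Theorem 4

**Proof of the dichotomy.** We first show that $Z_\kappa=Z$. For $D>2$ this follows from Proposition 1. For $D=2$, let $\Phi$ be a linear extension of $F$, as in Appendix C.

The set $H_1\cup H_2$ is the common zero set of a family of quadratic forms: take all products of a linear form vanishing on $H_1$ with one vanishing on $H_2$. Composition with $\Phi$ acts linearly on the $\kappa$-dimensional space of quadratic forms. By Cayley–Hamilton, if $\Phi^i(\eta)\in H$ for $0\le i<\kappa$, then this holds for all $i\ge0$.

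By (5), each element of $Z_\kappa$ is $\Phi^\kappa(\eta)$ for such an $\eta$. Hence $Z_\kappa\subseteq H\cap\operatorname{im}\Phi^n$. The map $\Phi$ is injective on $\operatorname{im}\Phi^n$, so $Z_{\kappa+1}=\Phi(Z_\kappa)$ has the same weight as $Z_\kappa$. By (6) and (5), $Z_\kappa=Z$.

If $Z=\{0\}$, the first alternative follows, using Lemma 1. Otherwise, choose for each component $U$ a mode $r(U)$ with $U\subseteq H_{r(U)}$. Fix a component $V$ and put $q_t=r(F^t(V))$. By Proposition 1, this signal has period less than $D^n$. Induction with (5) gives $F^t(V)\subseteq L(\sigma_t)$, so no prefix is exciting. The two alternatives clearly exclude each other.

**Proof of the lower bound.** We encode a counter in the coefficients. Put
$$
Q=\{0,\dots,D-1\},\qquad b=D-2,\qquad \ell=n-3,\qquad C=D+1.
$$
Call $\#=D-1$ the *marker*. Define the digit and carry of a mode by
$$
\operatorname{dig}(v)=\begin{cases}0,&v=b,\\ v,&v\ne b,\end{cases}
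\qquad
\operatorname{car}(v)=\begin{cases}1,&v\ge b,\\0,&v<b.\end{cases}
$$
Consider the SISO system of type $(\ell+1,2)$ given by
$$
y_t=\sum_{i=1}^{\ell+1}h^i_{q_t}y_{t-i}+u_{t-1}-u_{t-2}, \tag{9}
$$
where
$$
h_v^{\ell+1}=\frac vC,\qquad 
h_v^i=\mathbf 1_{v=\#}-\frac{\mathbf 1_{i=1}\operatorname{dig}(v)+\mathbf 1_{i=\ell}\operatorname{car}(v)}{C}\quad(1\le i\le\ell).
$$
It has dimension $n$, and it is PSM because $\tau_v=[v/C\ \ {-1}]$.

Consider the condition
$$
\sum_{i=1}^{\ell+1}h^i_{q_{s+i}}=1. \tag{10}
$$
Put $t=s+\ell+1$, and let $a$ count the markers among $q_{t-\ell},\dots,q_{t-1}$. Then (10) reads
$$
q_t-\operatorname{dig}(q_{t-\ell})-\operatorname{car}(q_{t-1})=C(1-a).
$$
The left side has absolute value less than $C$. Hence (10) is equivalent to
$$
a=1,\qquad q_t=\operatorname{dig}(q_{t-\ell})+\operatorname{car}(q_{t-1}). \tag{11}
$$

Under (11), markers recur every $\ell$ steps. Assign to a block $\#v_0\cdots v_{\ell-2}$ the value $X=\sum_i\operatorname{dig}(v_i)b^i<b^{\ell-1}$. Every non-marker satisfies $v=\operatorname{dig}(v)+b\operatorname{car}(v)$. If the next block is $\#v'_0\cdots v'_{\ell-2}$, with value $X'$, summing (11) with weights $b^i$ therefore gives
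$$
X'+b^{\ell-1}\operatorname{car}(v'_{\ell-2})=X+1.
$$
A further marker can follow exactly when this last carry is zero. Thus no infinite sequence satisfies (11) at all large times. On the other hand, starting from $\#0\cdots0$, the rule generates blocks with values $0,1,\dots,b^{\ell-1}-1$. They form a word $w$ of length
$$
k=\ell b^{\ell-1}=(n-3)(D-2)^{n-4}
$$
in which every window of length $\ell+1$ satisfies (10).

To see that $w$ is not exciting, sum (9) over $0\le t<k$. By (10), each $y_s$ with $0\le s<k-\ell-1$ cancels. The input terms sum to $u_{k-2}$. What remains is a linear relation among the entries of $\phi_k$ in which $u_{k-2}$ has a nonzero coefficient. Hence $L(w)\ne0$.

Finally, suppose $0\ne\eta\in Z$. For $t\ge0$, put $\eta_t=F^t(\eta)$ and $c_t=\eta_{t+1}G$, and choose $q_t$ with $\eta_t=\eta_{t+1}A_{q_t}$. Iterating $\eta_t=\eta_{t+1}N+c_th_{q_t}$ gives
$$
\eta_t=\sum_{i=0}^{\ell}c_{t+i}h_{q_{t+i}}N^i. \tag{12}
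$$
Multiplication by $B$ gives $0=c_t-c_{t+1}$. The sequence $c_t$ is therefore constant, and it is nonzero because $\eta\ne0$. Multiplying (12) by $G$ at $t=s+1$ now gives (10) for every $s\ge0$, which we have shown to be impossible. Thus $Z=\{0\}$, and the system satisfies the first alternative. ∎
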